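# Linearly Representable Submodular Functions: A Lower Bound on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gurjar and Rathi gave a parallel algorithm for minimizing linearly representable (LR) submodular functions. These are sums of $k$ rank functions of families of subspaces of $\mathbb{F}^n$, each applied to a set or to its complement. The size of their algorithm is polynomial in $k$, $n$ and the number $m$ of ground elements. For matroids one can always take $n\le m$, and known sparsification results make $k$ polynomial in $m$ at a small loss in accuracy. We show that $n$ cannot in general be made polynomial in $m$, even at the loss of a factor $m^{o(1)}$.

There is a constant $c>0$ with the following property. For every field and every $2\le D\le m^c$, some family of $m$ subspaces has a rank function whose LR approximations within a factor $D$ all need dimension at least $m^{cL/\ln^2L}$, where $L=\ln m/\ln D$. The approximation may use any number of terms, real weights and different fields. For large $m$ and the factor $1+\varepsilon$, with $m^{-1/2}\le\varepsilon\le1$, the bound is $\exp(c\Lambda^2/\ln^2\Lambda)$, where $\Lambda=(\ln m)/\varepsilon$. This reaches $2^{\Omega(m)}$ at $\varepsilon=m^{-1/2}$.

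The same bounds hold for arbitrary sketches of these rank functions, and hence of entropy functions. They also hold for circuits that approximately separate over a fixed linear polymatroid. The hard functions are obtained by counting within an explicit family.

**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Theory of computation → Sketching and sampling

**Keywords and phrases** Submodular Functions, Linear Polymatroids, Dimension Reduction, Lower Bounds, Polynomial Method

## 1 Introduction

Let $E$ be a set of $m$ elements, and write $\bar S=E\setminus S$. A function $f\colon2^E\to\mathbb{R}$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$. Linear algebra supplies a basic example. A family $\{V_e\subseteq\mathbb{F}^n\}_{e\in E}$ of subspaces has the rank function $r(S)=\dim\sum_{e\in S}V_e$. Linear matroids are the case $\dim V_e\le1$. Coverage functions are the case of coordinate subspaces.

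**Parallel minimization.** Gurjar and Rathi [12] call a function *linearly representable* (LR) if it is a sum of $k$ such rank functions, each evaluated at $S$ or at $\bar S$. They minimize LR functions in randomized NC, with $O(\log^2(knm))$ random bits. Their algorithm also handles linear polymatroid intersection, minimization under containment constraints, and separation over a linear polymatroid for points with a small common denominator.

Later work has addressed two ways of improving this result. Randomness has been removed for the motivating special case, bipartite matching [7]. On the other hand, the representation cannot be replaced by a value oracle, since then $\tilde\Omega(m^{1/3})$ rounds are needed [6]. We study a third way, which concerns the size of the representation.

**The size of a representation.** Of the parameters $k$, $n$ and $m$, only $m$ is visible in the function itself. For linear matroids the other two are harmless. A matroid can be represented in dimension $n\le m$, and a sum of many terms can be sparsified to $\mathrm{poly}(m,1/\varepsilon)$ terms within a factor $1+\varepsilon$ [14].

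It is natural to ask for the same for subspaces. *Can every LR function be approximated by one of dimension polynomial in $m$?* If so, then after preprocessing, approximate versions of the problems in [12] would have parallel algorithms of size polynomial in $m$ alone. This is the analogue for subspaces of dimension reduction in $\ell_1$, which is known to fail [4].

**Earlier work.** Every monotone submodular function with $f(\emptyset)=0$ can be approximated within $\tilde O(\sqrt m)$ by a function with a short description [11], and even by a weighted coverage function [9]. So the question is about smaller factors.

Balcan and Harvey [3] constructed superpolynomially many sets whose ranks in a matroid can be made high or low independently, with a gap of $\tilde\Omega(m^{1/3})$. This rules out short sketches for general submodular functions (see also [2]). However, there are only $2^{O(m^3)}$ linear matroids [15], so almost none of these matroids are linear, and their argument does not apply to subspaces.

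The closest result we know for subspaces comes from cryptography. Building on the amortization idea of Potechin [17], Applebaum and Arkis [1] gave multi-party conditional disclosure of long secrets, for every predicate, at constant rate per party. Their scheme is linear, so its messages can be read as subspaces. With a small multiple of $1/\varepsilon$ parties, a $(1+\varepsilon)$-approximation of the resulting rank function reveals the predicate. Counting then gives a lower bound of $(\varepsilon m)^{\Omega(1/\varepsilon)}$. This is polynomial for constant $\varepsilon$, and becomes $2^{\Omega(m)}$ only at $\varepsilon=O(1/m)$. To our knowledge, no superpolynomial bound was known for any constant factor.

### Our contributions

We answer the question negatively. We allow the approximating function more freedom than the definition in [12] does.

▶ **Definition 1** (Dimension). *A function $g\colon2^E\to\mathbb{R}$ has a linear representation of dimension $N\ge1$ if*

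$$g(S)=\sum_{j=1}^k w_j\,r_j(T_j)+\sum_{e\in S}\beta_e+C.$$

*Here $k$ is arbitrary, $w_j\ge0$, $\beta_e$ and $C$ are real numbers, and each $T_j$ stands for either $S$ or $\bar S$. Each $r_j$ is the rank function of a family of subspaces of $\mathbb{F}_j^N$, and the fields $\mathbb{F}_j$ may differ.*

We say that $g$ *$D$-approximates* $r$ if $r(S)\le g(S)\le D\cdot r(S)$ for all $S\subseteq E$. In the next two theorems, $c>0$ and $m_0$ are absolute constants.

▶ **Theorem 2** (Large factors). *Let $\mathbb{F}$ be a field, let $2\le D\le m^c$, and put $L=\ln m/\ln D$. There is a family of $m$ subspaces of $\mathbb{F}^n$, $n\le m^m$, such that any function that $D$-approximates its rank function and has a linear representation of dimension $N$ satisfies*

$$N\ge m^{cL/\ln^2L}.$$

For constant $D$ the bound is $m^{\Omega(\ln m/(\ln\ln m)^2)}$. It remains superpolynomial for every $D=m^{o(1)}$. For factors close to $1$ it grows much faster.

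▶ **Theorem 3** (Small factors). *Let $\mathbb{F}$ be a field, let $m\ge m_0$ and $m^{-1/2}\le\varepsilon\le1$, and put $\Lambda=(\ln m)/\varepsilon$. There is a family of $m$ subspaces of $\mathbb{F}^n$, $n\le m^m$, such that any function that $(1+\varepsilon)$-approximates its rank function and has a linear representation of dimension $N$ satisfies*

$$N\ge\exp(c\Lambda^2/\ln^2\Lambda).$$

*In particular, $N=2^{\Omega(m)}$ when $\varepsilon=m^{-1/2}$.*

The logarithm of the earlier bound is $O(\Lambda)$, so Theorem 3 nearly squares it.

Both theorems come from one algebraic construction. Given an arbitrary subset of an error-correcting code, we build a matrix $A(x)$ that loses rank at the codewords $x$ in the subset and is invertible at the other codewords. Yet a typical column of $A(x)$ depends on few bits of $x$. The matrix is multiplication by a polynomial in a truncated polynomial ring centred at $x$. We bound its rank by splitting degrees near their median. That idea is from Croot, Lev and Pach [8] (see [16] for a ring formulation), and it also appears in the study of Hilbert–Kunz functions [5]. The passage from many independent choices of rank to a lower bound follows [3, 9].

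### Further applications

Gurjar and Rathi present their class as an extension of linear matroid intersection. The following corollary shows that, on a given ground set, the extension is large.

▶ **Corollary 4.** *For every $a\ge1$ there is a $\delta>0$ such that, over every field and for all large $m$, some rank function of $m$ subspaces has no $m^\delta$-approximation of dimension at most $m^a$. In particular, for $a=1$, it has no such approximation by a non-negative combination of rank functions of linear matroids on $E$.*

Weighted coverage functions have dimension $1$, so by [9] some polynomial factor is always achievable. Thus, for any fixed polynomial bound on the dimension, the best worst-case factor is $m^{\Theta(1)}$.

### Variants

The lower bounds do not depend on the approximation being linear. Fix a rank function $r$ of subspaces of $\mathbb{F}^n$, and let

$$P_r=\Big\{y\in\mathbb{R}^E_{\ge0}\ \Big|\ \sum_{e\in S}y_e\le r(S)\text{ for all }S\subseteq E\Big\}$$

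be its polymatroid. Consider the following approximate forms of problems from [12], with numbers written in binary.

1. **Containment constraints.** Given $S_0\subseteq S_1$, output a $D$-approximation of $\min\{r(S)\mid S_0\subseteq S\subseteq S_1\}$.
2. **Intersection with a box.** Given $u\in\{0,\dots,n\}^E$, output a $D$-approximation of $\max\{\sum_ey_e\mid y\in P_r,\ y\le u\}$. This is a special case of linear polymatroid intersection.
3. **Separation.** Given $y\in\{0,\dots,n\}^E$, accept if $y\in P_r$ and reject if $y\notin D\cdot P_r$.

▶ **Theorem 5.** *Assume the hypotheses of Theorem 2, or those of Theorem 3 with $D=1+\varepsilon$. For some $n\le m^m$, the lower bound of that theorem also holds for*

- *the worst-case length of any encoding of the rank functions of $m$ subspaces of $\mathbb{F}^n$ by bit strings from which a $D$-approximation can be recovered;*
- *the size of any Boolean circuit for any one of the three problems above, for a suitable fixed $r$.*

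The inputs to these circuits have length polynomial in $m$. The circuits may have any depth and may depend on $r$ in any way. So no preprocessing can remove the dependence on $n$ from the algorithms of [12].

## 2 Preliminaries

### 2.1 Submodular functions

For $y\in\mathbb{R}^E$ we write $y(S)=\sum_{e\in S}y_e$, and call this function modular. Every term in Definition 1 is submodular. We use three known results.

▶ **Lemma 6** ([10]). *Let $g_0,\dots,g_k$ be submodular functions that vanish at $\emptyset$ and have a non-negative sum. Then there are modular functions $y_0,\dots,y_k$ with $\sum_jy_j=0$ and $y_j\le g_j$ for each $j$.*

This is Frank's sandwich theorem applied repeatedly. That theorem gives a modular $y_0$ with $-(g_1+\dots+g_k)\le y_0\le g_0$. One then continues with $g_1+y_0,g_2,\dots,g_k$.

▶ **Lemma 7** ([14, Theorem 1.4]). *Let $h=\sum_jh_j$ be a sum of non-negative submodular functions on $m$ elements that vanish at $\emptyset$, and let $0<\eta<1$. Some non-negative combination $h'$ of $O(m^3/\eta^2)$ of the $h_j$ satisfies $(1-\eta)h\le h'\le(1+\eta)h$.*

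▶ **Lemma 8** ([15, Theorem 1.1]). *For $M\ge12$, at most $2^{M^3/4}$ matroids on $\{1,\dots,M\}$ are representable over some field.*

### 2.2 Codes and tail bounds

Let $X$ be a sum of $d$ independent variables, each ranging in an interval of length $w$. Hoeffding's inequality [13] says that each of $\Pr\{X-\mathbb{E}X\ge\lambda\}$ and $\Pr\{X-\mathbb{E}X\le-\lambda\}$ is at most $\exp(-2\lambda^2/(dw^2))$.

We also need the Gilbert–Varshamov bound in the following form.

▶ **Lemma 9.** *For every $d$ there is an $\mathbb{F}_2$-linear code $\mathcal{C}\subseteq\{0,1\}^d$ with at least $e^{d/8}$ words, any two of which differ in at least $d/4$ positions.*

Proof. Take a maximal linear code with this distance. Every point is at distance less than $d/4$ from the code, since otherwise it could be added as a generator. By Hoeffding's inequality, at most $2^de^{-d/8}$ points are that close to a given word. ◀

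Throughout, $\mathcal{C}$ denotes such a code.

## 3 Lower bound on the dimension of a linear representation

Our aim is to find many sets whose ranks can be chosen independently of each other.

▶ **Definition 10** (Shattering). *A collection $\mathcal{S}$ of subsets of $E$ is $\Gamma$-shattered over $\mathbb{F}$ in dimension $n$ if there is an $R>0$ with the following property. For each $\mathcal{B}\subseteq\mathcal{S}$, some family of subspaces of $\mathbb{F}^n$ has a rank function $r_{\mathcal B}$ with*

$$r_{\mathcal B}(S)\le R/\Gamma\ \text{ for }S\in\mathcal{B},\qquad r_{\mathcal B}(S)\ge R\ \text{ for }S\in\mathcal{S}\setminus\mathcal{B}.$$

We first prescribe the rank of a single matrix that depends on a codeword. We then group its columns into subspaces to obtain shattered collections. Finally, we reduce the two theorems to the existence of these collections.

### 3.1 A matrix with prescribed ranks

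Fix integers $d\ge1$ and $q\ge2$. Let $\mathcal{A}=\{0,\dots,q-1\}^d$ and $n=q^d$. For $a\in\mathcal{A}$, define

$$|a|=\sum_ia_i,\qquad J(a)=\{i\mid a_i=q-1\}.$$

Probabilities in this section refer to a uniformly random $a\in\mathcal{A}$.

▶ **Lemma 11.** *For every field $\mathbb{F}$ and every $B\subseteq\mathcal{C}$, there are matrices $A(x)\in\mathbb{F}^{\mathcal{A}\times\mathcal{A}}$, one for each $x\in\{0,1\}^d$, with the following properties.*

*(a) Column $a$ of $A(x)$ depends only on the bits $x_i$ with $i\in J(a)$.*

*(b) If $x\in\mathcal{C}\setminus B$, then $A(x)$ is invertible.*

*(c) If $x\in B$, then for every real $\theta$,*

$$\operatorname{rank}A(x)\le n\cdot\big(1-\Pr\{\theta\le|a|<\theta+d/4\}\big).$$

Proof. Take variables $z_1,\dots,z_d$ and define the multilinear polynomial

$$P=\sum_{y\in\mathcal{C}\setminus B}\ \prod_{i:\,y_i=1}z_i\prod_{i:\,y_i=0}(1-z_i).$$

For $x\in\{0,1\}^d$, consider the ring

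$$\mathcal{R}_x=\mathbb{F}[z_1,\dots,z_d]\big/\big((z_1-x_1)^q,\dots,(z_d-x_d)^q\big).$$

The monomials $z^a$, $a\in\mathcal{A}$, form a basis of $\mathcal{R}_x$ for every $x$. Let $A(x)$ be the matrix, in this basis, of multiplication by $P$.

*(a)* Column $a$ lists the coefficients of $Pz^a$ in $\mathcal{R}_x$. Since $P$ is multilinear, the exponent of $z_i$ in a monomial of $Pz^a$ is at most $q$, and it can equal $q$ only if $i\in J(a)$. To express the monomial in the basis, we replace each factor $z_i^q$ by $z_i^q-(z_i-x_i)^q$. This is a polynomial of degree less than $q$ in $z_i$ alone, and its coefficients depend only on $x_i$. No further reduction is needed.

*(b)* Put $u_i=z_i-x_i$. These elements are nilpotent in $\mathcal{R}_x$. For $x\in\mathcal{C}\setminus B$ we have $P(x)=1$. So $P$ is $1$ plus a nilpotent element, and hence it is a unit.

*(c)* Let $x\in B$, and consider the summand of $P$ indexed by $y$. Whenever $y_i\ne x_i$, its $i$-th factor is $\pm u_i$. There are at least $d/4$ such positions. Thus, written in the variables $u_i$, every monomial of $P$ has degree at least $d/4$.

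We compute the rank in the basis $\{u^a\}_{a\in\mathcal{A}}$ of $\mathcal{R}_x=\mathbb{F}[u]/(u_1^q,\dots,u_d^q)$. Multiplication by $P$ maps the span of $\{u^a\mid|a|\ge\theta\}$ into the span of $\{u^a\mid|a|\ge\theta+d/4\}$. Each remaining basis vector adds at most one to the rank. Therefore

$$\operatorname{rank}A(x)\le\#\{a\mid|a|<\theta\}+\#\{a\mid|a|\ge\theta+d/4\},$$

which is the stated bound. ◀

The lemma is useful because of a difference in scale. A typical column depends on about $d/q$ bits, while the standard deviation of $|a|$ is of order $q\sqrt d$. When $q$ is a small multiple of $\sqrt d$, the window in (c) contains most of the distribution. Columns that see $O(\sqrt d)$ bits each then suffice to express an arbitrary subset of a code with $2^{\Omega(d)}$ words.

### 3.2 From the matrix to families of subspaces

We apply Lemma 11 with two choices of $q$. The first gives a large gap.

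▶ **Lemma 12.** *Let $q\ge2$ and $\ell\ge45$ be integers, and let $d=\ell q^2$. On a ground set with between $d$ and $(eq)^{2\ell q}$ elements, there is a collection of at least $e^{d/8}$ sets that is $(e^{\ell/32}/4)$-shattered over every field in dimension $q^d$.*

Proof. Put $s=2\ell q$, so that $s\le d$. The ground set consists of the partial assignments to at most $s$ bits:

$$E=\{(J,\sigma)\mid J\subseteq\{1,\dots,d\},\ |J|\le s,\ \sigma\in\{0,1\}^J\}.$$

Its size is at least $d$, and at most $2^s(ed/s)^s=(eq)^{2\ell q}$. For $x\in\mathcal{C}$, let $S_x$ be the set of partial assignments that agree with $x$. These sets are distinct.

Given $B\subseteq\mathcal{C}$, take the matrices of Lemma 11. Let $V_{(J,\sigma)}$ be the span of the columns $a$ of $A(x)$ with $J(a)=J$, where $x$ is any extension of $\sigma$. By (a), the choice of extension does not matter. If $r$ is the rank function of this family, then $r(S_x)$ is the rank of the columns $a$ of $A(x)$ with $|J(a)|\le s$.

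Suppose $x\in\mathcal{C}\setminus B$. By (b), these columns are independent. The mean of $|J(a)|$ is $d/q=s/2$. Markov's inequality therefore gives $r(S_x)\ge n/2$.

Suppose $x\in B$. Let $\mu$ be the mean of $|a|$, and apply (c) with $\theta=\mu-d/8$. By Hoeffding's inequality,

$$r(S_x)\le n\cdot\Pr\big\{\big||a|-\mu\big|\ge d/8\big\}\le2n\exp\Big(-\frac{d}{32q^2}\Big)=2ne^{-\ell/32}.$$

Definition 10 thus holds with $R=n/2$. ◀

The second choice makes $q$ so large that columns depending on two or more bits can be discarded.

▶ **Lemma 13.** *Let $d\ge576$. On a ground set with $2d$ elements, there is a collection of at least $e^{d/8}$ sets that is $\big(1+\frac1{24\sqrt d}\big)$-shattered over every field in dimension $d^{2d}$.*

Proof. Put $q=d^2$ and $E=\{1,\dots,d\}\times\{0,1\}$. For $x\in\mathcal{C}$, let $S_x=\{(i,x_i)\mid1\le i\le d\}$. If $B=\mathcal{C}$, we take all subspaces to be zero. So assume $B\subsetneq\mathcal{C}$, and take the matrices of Lemma 11.

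The $(q-1)^d$ columns with $J(a)=\emptyset$ do not depend on $x$. They are independent, because some $A(x)$ is invertible. Let $U$ be their span. Define $V_{(i,\sigma)}$ to be the span, in the quotient $\mathbb{F}^n/U$, of the columns with $J(a)=\{i\}$ when $x_i=\sigma$. Let $r$ be the rank function of this family.

For $x\in\mathcal{C}\setminus B$, all columns of $A(x)$ are independent. Hence

$$r(S_x)=d(q-1)^{d-1}\ge dq^{d-1}\Big(1-\frac{d-1}q\Big)\ge(d-1)q^{d-1}.\tag{1}$$

Now let $x\in B$. The variance of $|a|$ is at most $dq^2/12$. By Chebyshev's inequality, $|a|$ lies in a fixed interval of length $q\sqrt d$ with probability at least $2/3$. This interval is covered by at most $8q/\sqrt d$ windows of the form $[\theta,\theta+d/4)$. One of these windows has probability at least $\sqrt d/(12q)$. Using (c) and $q^d-(q-1)^d\le dq^{d-1}$, we get

$$r(S_x)\le\operatorname{rank}A(x)-(q-1)^d\le\Big(d-\frac{\sqrt d}{12}\Big)q^{d-1}.\tag{2}$$

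The ratio of the bounds in (1) and (2) is at least $1+(\sqrt d/12-1)/d$. Since $\sqrt d\ge24$, this is at least $1+1/(24\sqrt d)$. ◀

Tensor powers give the intermediate gaps.

▶ **Observation 14.** *If $\mathcal{S}$ is $\Gamma$-shattered in dimension $n$, then the collection $\{S^t\mid S\in\mathcal{S}\}$ of subsets of $E^t$ is $\Gamma^t$-shattered in dimension $n^t$.*

Proof. Assign $V_{e_1}\otimes\dots\otimes V_{e_t}$ to $(e_1,\dots,e_t)$. The sum of these spaces over $S^t$ is $(\sum_{e\in S}V_e)^{\otimes t}$, which has dimension $r(S)^t$. ◀

### 3.3 Reduction to shattering

Definition 1 allows real weights and any number of terms, so there are infinitely many functions of each dimension. We sparsify first, and then count the subsets that a threshold can select.

▶ **Lemma 15.** *Let $m\ge12$. Suppose a collection $\mathcal{S}$ of $K$ subsets of $E$ is $\Gamma$-shattered, with $\Gamma\ge(1+3/m)D$. If every $r_{\mathcal B}$ has a $D$-approximation of dimension $N$, then $K=O(m^8N^3)$.*

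Proof. Fix $\mathcal{B}$, and let $g$ be a $D$-approximation of $r_{\mathcal B}$ in the form of Definition 1. Then $g\ge0$ and $g(\emptyset)=0$. Subtracting from each term its value at $\emptyset$, we can write $g=\sum_{j=0}^kg_j$. Here $g_0$ is modular, and for $j\ge1$ the function $g_j$ is $w_jr_j(T_j)$ minus a constant.

Lemma 6 turns this into a sum $g=\sum_j(g_j-y_j)$ of non-negative submodular functions. Apply Lemma 7 with $\eta=1/m$. We obtain a function $g'$ with $(1-1/m)g\le g'\le(1+1/m)g$. It again has the form of Definition 1 with dimension $N$, and it has only $\tau=O(m^5)$ rank terms.

If $S\in\mathcal{S}\setminus\mathcal{B}$, then $g'(S)\ge(1-1/m)R$. If $S\in\mathcal{B}$, then

$$g'(S)\le\frac{1+1/m}{1+3/m}\,R<(1-1/m)R.$$

Consequently,

$$\mathcal{B}=\{S\in\mathcal{S}\mid g'(S)<(1-1/m)R\}.\tag{3}$$

We now count the collections of the form (3). Given $m$ subspaces of an $N$-dimensional space, list $N$ spanning vectors for each, using zero vectors as needed. The matroid of these $mN$ vectors determines the rank function of the subspaces. By Lemma 8, there are at most $2^{(mN)^3/4}$ choices for each $r_j$, over all fields together. There are two choices for each $T_j$.

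Once these choices are fixed, associate with each $S$ the point of $\mathbb{R}^{\tau+m}$ that lists the values $r_j(T_j)$ and the characteristic vector of $S$. Then (3) is cut out of these $K$ points by a halfspace. Halfspaces in $\mathbb{R}^{\tau+m}$ have VC dimension $\tau+m+1$. By Sauer's lemma [18], they cut out at most $(K+1)^{\tau+m+1}$ subsets.

All $2^K$ subsets $\mathcal{B}$ must occur, and $K\le2^m$. Taking logarithms gives

$$K\le\tau\big(1+(mN)^3/4\big)+(\tau+m+1)(m+1)=O(m^8N^3).\qquad◀$$

In the next two proofs, we pad the ground set to exactly $m$ elements by adding zero subspaces.

**Proof of Theorem 2.** By taking $c$ small, we may assume that $L\ge1/c$ and $m\ge2^{1/c}$ exceed any given constant. Apply Lemma 12 with

$$\ell=\lceil32\ln(8D)\rceil,\qquad q=\Big\lfloor\frac{L}{260\ln(eL)}\Big\rfloor.$$

Then $2\le q\le L$ and $\ell\ge45$. Since $D\ge2$, we also have $32\ln D\le\ell\le130\ln D$.

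The logarithm of the size of the ground set is at most

$$2\ell q\ln(eq)\le260\,q\ln(eL)\ln D\le\ln m.$$

As $q\le d\le m$, the dimension $q^d$ is at most $m^m$. The gap is $\Gamma=e^{\ell/32}/4\ge2D\ge(1+3/m)D$. The number $K$ of shattered sets satisfies

$$\ln K\ge\frac{\ell q^2}8\ge4q^2\ln D=\Omega\Big(\frac{L}{\ln^2L}\cdot\ln m\Big).$$

By Lemma 15, some $r_{\mathcal B}$ needs dimension $\Omega(K^{1/3}/m^3)$. Since $L$ is large, this is at least $m^{cL/\ln^2L}$ for a small enough $c$. ◀

**Proof of Theorem 3.** Put

$$d=\Big\lfloor\Big(\frac{\Lambda}{200\ln\Lambda}\Big)^2\Big\rfloor,\qquad t=\lceil48\varepsilon\sqrt d\rceil.$$

Since $\Lambda\ge\ln m$, we have $d\ge576$ when $m_0$ is large. Apply Lemma 13 and then Observation 14.

We first check that the ground set is small enough, that is, $(2d)^t\le m$.

- Suppose $t=1$. From $\Lambda\le\sqrt m\ln m$ we get $\Lambda/\ln\Lambda\le2\sqrt m$, and so $2d\le m$.
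- Suppose $t\ge2$. Then $t\le96\varepsilon\sqrt d$. Together with $2d\le\Lambda^2$, this gives $t\ln(2d)\le0.96\,\varepsilon\Lambda\le\ln m$.

The dimension is $(d^t)^{2d}\le m^m$. The gap satisfies

$$\Gamma\ge1+\frac t{24\sqrt d}\ge1+2\varepsilon\ge(1+3/m)(1+\varepsilon),$$

where the last step uses $\varepsilon\ge m^{-1/2}$ and $m\ge36$. The number $K$ of shattered sets satisfies $\ln K\ge d/8=\Omega(\Lambda^2/\ln^2\Lambda)$.

Lemma 15 gives dimension $\Omega(K^{1/3}/m^3)$ for some $r_{\mathcal B}$. The factor $m^3$ is absorbed, since $\Lambda^2/\ln^2\Lambda\ge(\ln m/\ln\ln m)^2$. Finally, at $\varepsilon=m^{-1/2}$ we have $\ln\Lambda\le\ln m$, and so $\Lambda^2/\ln^2\Lambda\ge m$. ◀

### 3.4 A limit on the gap

In characteristic two, no other choice of subspaces gives a substantially larger gap on the sets used above. This follows from a rank inequality, which we prove by adapting Smolensky's dimension argument [20].

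▶ **Lemma 16.** *Let $1\le\Delta<b$ be integers, and let $S_y\subseteq E$ for $y\in\{0,1\}^b$. Suppose that for each $e\in E$, the indicator of $e\in S_y$ is a polynomial in $y$ of degree at most $\Delta$ over $\mathbb{F}$. Put $j=\lfloor(b-\Delta-1)/2\rfloor$. Then every rank function $r$ of a family of subspaces over $\mathbb{F}$ satisfies*

$$\sum_{|y|\ge b-j}r(S_y)\le\sum_{|y|\le j+\Delta}r(S_y).$$

Proof. We use the fact that a multilinear polynomial of degree at most $i$ is determined by its values on a Hamming ball of radius $i$, and that these values can be arbitrary.

Let $\chi_e(y)$ be the indicator of $e\in S_y$. Let $M$ be the span of the vector-valued functions

$$y\mapsto p(y)\,\chi_e(y)\,v,\qquad\deg p\le j,\quad e\in E,\quad v\in V_e.$$

The value at $y$ of any member of $M$ lies in $\sum_{e\in S_y}V_e$.

All coordinates of members of $M$ have degree at most $j+\Delta$. So restriction to the ball $|y|\le j+\Delta$ is injective on $M$, and $\dim M$ is at most the right-hand side.

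On the ball $|y|\ge b-j$, we can choose $p$ to be the indicator of any one point. So restriction to this ball maps $M$ onto the direct sum of the spaces $\sum_{e\in S_y}V_e$. Thus $\dim M$ is at least the left-hand side. ◀

The two balls are disjoint. Suppose the sets $S_y$ are distinct and $\Gamma$-shattered, and let $\mathcal{B}$ consist of the sets indexed by the larger ball. Then $\Gamma$ is at most the ratio of the sizes of the two balls. Standard binomial estimates give

$$\ln\Gamma=O\big(\Delta/\sqrt b+\Delta^2/b\big).$$

Our code is linear and has dimension $b=\Theta(d)$. In characteristic two, each of its bits has degree at most one in the message $y$.

- In Lemma 12 with $q\ge12$, we can take $\Delta=2\ell q$. This yields $\ln\Gamma=O(\ell)$.
- For the $t$-th power of Lemma 13, with $t=O(\sqrt d)$ and $d$ large, we can take $\Delta=t$. This yields $\ln\Gamma=O(t/\sqrt d)$.

For large $\ell$ and $d$, both bounds match our constructions up to a constant factor in $\ln\Gamma$.

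## 4 Variants and Applications

### 4.1 Variants

**Proof of Theorem 5.** Take the shattered collection $\mathcal{S}$ from the proof of Theorem 2 or Theorem 3. It has $K$ sets and gap $\Gamma>D$. A $D$-approximation of $r_{\mathcal B}$ is less than $R$ on $\mathcal{B}$, and at least $R$ on $\mathcal{S}\setminus\mathcal{B}$. So it determines $\mathcal{B}$. The $2^K$ functions $r_{\mathcal B}$ must therefore have distinct encodings, and one of these has at least $K$ bits.

A circuit for any of the three problems also determines $\mathcal{B}$. Write $r=r_{\mathcal B}$, and let $S\in\mathcal{S}$.

- *Containment constraints.* With $S_0=S$ and $S_1=E$, the minimum is $r(S)$.
- *Intersection with a box.* Put $u_e=n$ for $e\in S$ and $u_e=0$ otherwise. The maximum is $r(S)$, and the greedy algorithm attains it at an integer point [19, Chapter 44].
- *Separation.* If $S\notin\mathcal{B}$, the same greedy point $y\in P_r$ is accepted and has $y(S)\ge R$. If $S\in\mathcal{B}$, every accepted point has $y(S)\le D\cdot r(S)<R$.

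A circuit with $\nu$ gates of bounded fan-in, counting inputs and outputs, can be described in $O(\nu\log\nu)$ bits. Hence some $r_{\mathcal B}$ requires $\Omega(K/\log K)$ gates. Both $K$ and $K/\log K$ are at least of the order of the bound $K^{1/3}/m^3$ used in Section 3.3, and the theorem follows. ◀

### 4.2 Applications

**Polynomial dimension.** To prove Corollary 4, choose a constant $L\ge1/c$ with $cL/\ln^2L>a$, and put $\delta=1/L$. For large $m$, Theorem 2 applies with $D=m^\delta$ and gives $N>m^a$. A linear matroid on $E$ can be represented in dimension $m$, which gives the second statement.

**Entropy functions.** Take $\mathbb{F}=\mathbb{F}_2$, and let $\varphi$ be a uniformly random linear functional on $\mathbb{F}_2^n$. Let $X_e$ be the restriction of $\varphi$ to $V_e$. The joint entropy of $(X_e)_{e\in S}$ is exactly $r(S)$ bits.

The encoding bound of Theorem 5 therefore holds for the entropy functions of $m$ random variables. In the worst case, no summary of size polynomial in $m$ gives all their joint entropies within a factor $m^{o(1)}$. Giving them within a factor $1+m^{-1/2}$ takes $2^{\Omega(m)}$ bits.

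## 5 Discussion

Of the two parameters that describe a linear representation, the number of terms can be reduced by sparsification, while the dimension cannot. We have not proved a matching upper bound. In particular, we do not know whether every rank function of $m$ subspaces has a $2$-approximation of quasi-polynomial dimension.

Lemma 16 shows that, in characteristic two, a substantially stronger lower bound by shattering would need different sets. It does not rule out larger gaps in other characteristics. It would also be interesting to replace the counting step by an explicit choice of the subset $B$ of the code.
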